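# Global minimization with nonlinear constraints in time governed by the near-optimal set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Certifying the global minimum of a problem with $s$ bounded derivatives requires at least $N_s$ evaluations, where $N_s$ is a packing number of the near-optimal sets. We study when this number, computed for an enlarged derivative bound, also controls the running time, with overhead polynomial in the dimension. For $C^4$ problems with equality constraints whose gradients are independent at a global minimizer, an Augmented Lagrangian method with affine multipliers runs in time nearly linear in $N_4$, after a first iteration whose cost is bounded independently of the tolerance. The enlargement does not depend on the dimension. If a fixed number of constraints with no constraint qualification is added, the time is polynomial in $N_3$ and in the size of an initial cover. With any number of such constraints, the same holds for $N_2$. In these two cases the enlargement is polynomial in the dimension. Bounds on the derivatives and on the regularity of the equalities are assumed known. Unless P = NP, none of the orders 4, 3 and 2 can be increased.

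**Key words:** deterministic global optimization, Augmented Lagrangians, cluster problem, certificates, complexity.

## 1 Introduction

Deterministic global optimization methods spend much of their time near the solutions, where their bounds are too weak to discard boxes. This is the cluster effect [7, 14, 17, 19]. Part of that work is unavoidable, because every almost optimal region has to be inspected. Another part is caused by the method: subdividing all $n$ coordinates can cost a factor exponential in $n$ even when the near-optimal set is a curve.

Birgin, Floudas and Martínez [6] solve nonlinear programs by minimizing Augmented Lagrangians with the αBB method [1]. Their lower-level sets $P_k$ change between iterations and need only retain one global minimizer. They prove convergence and leave efficiency as the main challenge. Here we ask how efficient a method of this kind can be. Can its running time on each instance be reduced to the number of evaluations that every method needs, with overhead polynomial in $n$?

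Our benchmark is $N_s(\Lambda,\varepsilon)$, the largest number of $\delta$-optimal points at mutual distances greater than $(\delta/\Lambda)^{1/s}$, over all $\delta\ge\varepsilon$. This many evaluations are needed to certify accuracy $\varepsilon$ when the derivatives of order $s$ are uncertain by a constant multiple of $\Lambda$ (Theorem 4).

The problem may have any number of equality constraints that are regular at a global minimizer. It also has $p$ inequalities on which no qualification is imposed. Let $\beta$ be a known bound for the derivatives up to order $s$ and for the inverse regularity constant. The answer depends on $p$.

| Unqualified constraints | Order $s$ | $\Lambda$ | Running time |
|---|---|---|---|
| none | 4 | $\mathrm{poly}(\beta)$ | linear in $N_4$ (Theorem 2) |
| a fixed number | 3 | $\mathrm{poly}(n,\beta)$ | polynomial in $N_3$ (Theorem 3) |
| any number | 2 | $\mathrm{poly}(n,\beta)$ | polynomial in $N_2$ (Theorem 3) |

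The table omits factors polynomial in $n$, $p$ and the logarithms of the parameters. It also omits the dependence on an initial list of small balls, one of which contains the minimizer. This list may be exponentially long, but it does not depend on $\varepsilon$. In the last two rows, a single ball of any radius suffices if all constraints are treated as unqualified. Theorem 5 shows that the order in each row is the highest possible unless P = NP.

The closest earlier results are the instance-dependent bounds for certified Lipschitz optimization over a known set [3, 20]. Their upper and lower bounds differ by dimension-dependent factors. Our packing benchmark and the proof of Theorem 4 follow that literature. Constrained problems with Lipschitz gradients are treated in [18], and third-order bounds without nonconvex constraints in [8, 11]. We know of no earlier method for nonconvex constraints whose running time matches such a benchmark with polynomial overhead.

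Several ingredients are borrowed. Multipliers that depend on $x$ are due to Fletcher [10]. Bounds valid only on cells that contain a minimizer are studied by Dym [8]. The special role of four derivatives for nonnegative functions goes back to Fefferman and Phong [9], and a related boundary between cubics and quartics appears in [2]. Neighbor lists are standard in the construction of nets [13]. Systems of few quadratics are solved by the method of Bienstock [5], which builds on Barvinok [4]. The main new steps are two ways of splitting a cell whose cost can be charged to the near-optimal set itself.

Section 2 presents the method for regular constraints, and Section 3 analyzes it. Section 4 adds degenerate constraints. The lower bounds are in Section 5, and Section 6 discusses limitations.

**Notation.** Vectors carry the Euclidean norm, and matrices and higher derivatives the induced operator norms. $B(z,r)$ is a closed ball. A set is *$t$-separated* if its points are at mutual distances greater than $t$, and $\mathrm{Pack}(S,t)$ is the largest size of a $t$-separated subset of $S$. For a matrix $J$ we write $\sigma(J)=\min_{\|\lambda\|=1}\|J^T\lambda\|$ and $J^+=J^T(JJ^T)^{-1}$. The letter $C$ denotes computable constants, bounded by a fixed polynomial in $\beta$ and **independent of the numbers of variables and constraints**. Its value may change between occurrences.

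## 2 The overall algorithm

Consider

$$
\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. Let $J$ be the Jacobian of $h$ and $f^*$ the optimal value. An equality that may be degenerate is written as two components of $g$. Conditions on $h$ are void when $m=0$.

We are given a finite set $Z_0$, a radius $r_0>0$ and numbers $\beta,F\ge1$. Let $\Omega$ be the set of points within distance $7r_0$ of $Z_0$.

**Assumption 1 (order $s$).** Some global minimizer $x^*$ lies within distance $r_0$ of $Z_0$ and satisfies $\sigma(J(x^*))\ge1/\beta$. Within distance 1 of $\Omega$, the maps $f,h,g_1,\dots,g_p$ are $C^s$, their derivatives of orders $1,\dots,s$ have norm at most $\beta$, and $|f|,|g_i|\le F$.

For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a point $x$ with $f(x)\le f^*+\varepsilon$, $\|h(x)\|\le\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i$. Define

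$$
X_\delta=\{x\in\Omega:\ f(x)\le f^*+\delta,\ h(x)=0,\ g_i(x)\le\delta\ \text{for all } i\},
$$

$$
N_s(\Lambda,\varepsilon)=\sup_{\delta\ge\varepsilon}\ \mathrm{Pack}\big(X_\delta,(\delta/\Lambda)^{1/s}\big). \tag{2}
$$

The size of the problem is $\nu=n+p+\log(2\beta F/\varepsilon)+|\log r_0|$. An *evaluation* returns the data and their derivatives of order less than $s$ at one point. Running times count evaluations and arithmetic operations. A symmetric eigendecomposition is counted as $O(n^3)$ operations.

In the rest of this section $p=0$ and $s=4$. For a scalar function $c$, let $\lambda_c(x)=-J^+(x)^T\nabla c(x)$ be the least-squares multiplier. With a center $z$ we associate the Augmented Lagrangian

$$
L_z(x)=f(x)+\big[\lambda_f(z)+D\lambda_f(z)(x-z)\big]^Th(x)+\frac\rho2\|h(x)\|^2
$$

and the model

$$
Q_z(x)=T_z(x)+M\|x-z\|^4,
$$

where $T_z$ is the cubic Taylor polynomial of $L_z$ at $z$. One evaluation determines $Q_z$. The parameters $\rho$ and $M$ are fixed in Lemma 2, and the stopping constant $C_0$ in Theorem 1. All three are at most $C$. Put $b=1/(64\beta^4)$ and $\kappa=2\cdot10^{10}$. We require

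$$
21r_0\le b,\qquad \kappa^3Mr_0^2\le1. \tag{3}
$$

**Algorithm 2.1**

For $k=0,1,\dots$, set $r=r_k=2^{-k}r_0$ and $w=w_k=Mr_k^4$, and perform the following steps.

**Step 1.** *Regularity test.* Call $z\in Z_k$ *admissible* if $\|h(z)\|\le\beta r$ and $\sigma(J(z))\ge1/(2\beta)$. Discard the other centers.

**Step 2.** *Subproblems.* For each admissible $z$, let $\Gamma\le C$ be a positive bound for $\|\nabla Q_z\|$ on $B(z,r)$, and put $\theta=\min\{1,w/(2r\Gamma)\}$. Run the central-cut ellipsoid method [12] from this ball. Cut with $\nabla Q_z$ at iterates in the ball, and with a separating hyperplane at the others. End when an iterate in the ball has zero gradient, or when the volume is less than $\theta^n$ times its initial value. Let $y_z$ be the iterate in the ball with the least value of $Q_z$.

**Step 3.** *Stopping and discarding.* Let $u_k=\min_zQ_z(y_z)$, attained at the point $y$. If $C_0w\le\varepsilon$, return $y-J^+(y)h(y)$ and the interval $[u_k-36w,u_k]$. Otherwise, call $z$ a *survivor* if $Q_z(y_z)\le u_k+36w$.

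**Step 4.** *Splitting.* For each survivor, form

$$
A_z=\frac{r^2}{2w}\nabla^2Q_z(y_z)+18I.
$$

Let $V_z$ be the span of its eigenvectors with eigenvalues at most $216^2$, and let $j=\dim V_z$. The *candidates* of $z$ are the points $y_z+re$, where $\|e\|\le17/8$ and $e$ belongs to a cubic lattice of $V_z$ with mesh $1/(4\sqrt j)$. If $j=0$, the only candidate is $y_z$.

**Step 5.** *Thinning.* Scan the candidates of all survivors. Put a candidate in $Z_{k+1}$ if its distance to every point already there exceeds $r/4$.

**Remark.** The union of the balls $B(z,r_k)$, $z\in Z_k$, plays the role of $P_k$ in [6]. Affine multipliers are what allows the penalty parameter to stay fixed. For example, take $f=x_1x_2$ and $h=x_2$, so that $f^*=0$. With a constant multiplier $\lambda$, minimizing the Augmented Lagrangian over $x_2$ gives $-(x_1+\lambda)^2/(2\rho)$, an error of second order in the width of the cell.

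## 3 Convergence and complexity

The first lemma will also be used in Section 4.

**Lemma 1.** *Let Assumption 1 hold with $s\ge2$, and let $z\in\Omega$ be admissible for a radius $r\le b$. For every $x\in B(z,b)$ there is $x'$ with $h(x')=0$ and*

$$
\|x'-x\|\le4\beta\|h(x)\|\le\tfrac18,\qquad \|x'-x+J^+(x)h(x)\|\le C\|h(x)\|^2, \tag{4}
$$

$$
|c(x')-c(x)-\lambda_c(x)^Th(x)|\le C\|h(x)\|^2\quad\text{for } c\in\{f,g_1,\dots,g_p\}. \tag{5}
$$

*Proof.* Put $a=1/(4\beta^2)$. On $B(z,a)$ we have $\sigma(J)\ge1/(4\beta)$, so $\|J^+\|\le4\beta$. By the product and inverse rules, $J^+$, $\lambda_c$ and their derivatives up to order $s-1$ are bounded by $C$ there.

Solve $\dot\xi=-J^+(\xi)h(x)$ with $\xi(0)=x$. Since $\|h(x)\|\le2\beta b$, the speed is at most $4\beta\|h(x)\|\le a/2$. Hence the solution stays in $B(z,a)$ for $t\in[0,1]$. It satisfies $h(\xi(t))=(1-t)h(x)$ and $\frac d{dt}c(\xi(t))=\lambda_c(\xi(t))^Th(x)$. Take $x'=\xi(1)$. Integrating and using the Lipschitz bounds for $J^+$ and $\lambda_c$ gives (4) and (5). □

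From here through Corollary 1, we suppose that $p=0$ and that Assumption 1 holds with $s=4$.

**Lemma 2.** *There are $\rho,M\le C$, with $M\ge1$, such that for every $z$ as in Lemma 1:*

*(a) if $h(x)=0$ and $\|x-z\|\le b$, then $Q_z(x)\le f(x)+2M\|x-z\|^4$;*

*(b) for every $x\in\mathbb R^n$ there is a feasible point $\tilde x$ with $f(\tilde x)+\|x-\tilde x\|^2\le Q_z(x)$. For $x\in B(z,b)$ one may take $\tilde x=x'$.*

*Proof.* Let $x\in B(z,b)$. The affine multiplier in $L_z$ differs from $\lambda_f(x)$ by at most $C\|x-z\|^2$. Moreover,

$$
C\|x-z\|^2\|h(x)\|\le\|x-z\|^4+C^2\|h(x)\|^2/4.
$$

By (4) and (5), a sufficiently large $\rho\le C$ therefore gives

$$
f(x')+\|x-x'\|^2\le L_z(x)+\|x-z\|^4. \tag{6}
$$

Let $C_1\le C$ bound the derivatives of $L_z$ of orders $1,\dots,4$ on $B(z,b)$, and set $M=3(C_1+1)/b^3$. On that ball, $|L_z-T_z|\le C_1\|x-z\|^4$. This proves (a), since $L_z=f$ at feasible points. Together with (6), it proves (b) on the ball.

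Now let $t=\|x-z\|\ge b$. By (6) at $z$, we have $f(z')+\|z-z'\|^2\le T_z(z)$. We also have $\|x-z'\|^2\le\|z-z'\|^2+t+t^2$ and $T_z(z)\le T_z(x)+C_1(t+t^2+t^3)$. Thus

$$
f(z')+\|x-z'\|^2\le T_z(x)+(C_1+1)(t+t^2+t^3)\le Q_z(x),
$$

and we take $\tilde x=z'$. □

We call $\tilde x$ the *companion* of $x$, and put $G_z=Q_z-f^*$. Since $f(\tilde x)\ge f^*$, the polynomial $G_z$ is nonnegative on all of $\mathbb R^n$. By (3),

$$
G_z(x)\le\kappa w\quad\Longrightarrow\quad f(\tilde x)\le f^*+G_z(x)\ \text{ and }\ \|x-\tilde x\|\le r/\kappa. \tag{7}
$$

The next lemma says that $\sqrt{G_z}$ is almost a Euclidean seminorm around any point where it is small.

**Lemma 3.** *Let $z$ be as in Lemma 1, and write $G=G_z$.*

*(a) If $\nabla G(x)^Td\ge0$, then $\sqrt{G(x)}\le\sqrt{G(x+d)}+\sqrt M\|d\|^2$.*

*(b) If $G(y)\le81w$, then $A=\frac{r^2}{2w}\nabla^2G(y)+18I$ is positive semidefinite and, for all $e\in\mathbb R^n$,*

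$$
\Big|\sqrt{G(y+re)/w}-\sqrt{e^TAe}\Big|\le(3+\|e\|)^2. \tag{8}
$$

*Proof.* For $d\ne0$, the function $t\mapsto G(x+td)$ is a nonnegative quartic with leading coefficient $M\|d\|^4$. Pairing conjugate roots, we can write it as $|p_0+p_1t+p_2t^2|^2$ with complex $p_i$. Then

$$
|p_0|^2=G(x),\qquad |p_2|=\sqrt M\|d\|^2,
$$

$$
\nabla G(x)^Td=2\,\mathrm{Re}(p_0\bar p_1),\qquad \tfrac12d^T\nabla^2G(x)d=|p_1|^2+2\,\mathrm{Re}(p_0\bar p_2).
$$

Under the hypothesis of (a), $|p_0|\le|p_0+p_1|\le|p_0+p_1+p_2|+|p_2|$, as claimed.

For (b), take $x=y$ and $d=re$. Then $|p_0|\le9\sqrt w$ and $|p_2|=\sqrt w\|e\|^2$, so

$$
|p_1|^2\le w\,e^TAe\le|p_1|^2+36w\|e\|^2.
$$

Hence $A$ is positive semidefinite, and $|p_1|/\sqrt w$ differs from $\sqrt{e^TAe}$ by at most $6\|e\|$. By the triangle inequality, it differs from $\sqrt{G(y+re)/w}$ by at most $9+\|e\|^2$. Adding the two errors gives (8). □

The same factorization gives $\sqrt{G(x+d)}+\sqrt{G(x-d)}\ge2\sqrt{G(x)}-2\sqrt M\|d\|^2$. So the αBB underestimator of $\sqrt{G}$ is convex with $\alpha=\sqrt M$. Part (a) lets Step 2 use this structure without knowing $f^*$.

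**Theorem 1.** *Let $p=0$, and let Assumption 1 with $s=4$ and condition (3) hold. At every iteration of Algorithm 2.1, $x^*$ lies within distance $r_k$ of $Z_k$, and $f^*\le u_k\le f^*+36w_k$. For a suitable $C_0$ with $\kappa\le C_0\le C$, the algorithm stops after $O(\log(2\beta/\varepsilon))$ iterations. It returns an $\varepsilon$-solution and an interval of length at most $\varepsilon$ that contains $f^*$.*

*Proof.* A candidate is within $25r/8$ of the center that produced it. So the points of $Z_k$ are within $\frac{25}4(r_0-r_k)$ of $Z_0$, and

$$
B(z,7r_k)\subset\Omega\quad\text{for all } z\in Z_k. \tag{9}
$$

In particular, the lemmas apply to all admissible centers.

Suppose that $x^*\in B=B(z,r)$ for some $z\in Z_k$, as is the case for $k=0$. Then $z$ is admissible, since $r\le1/(2\beta^2)$. The set $B'=x^*+\theta(B-x^*)$ lies in $B$ and has volume $\theta^n\mathrm{vol}(B)$. Therefore, either Step 2 meets a zero gradient, or one of its gradient cuts removes a point of $B'$. In both cases there are an iterate $v\in B$ and a point $x\in B'$ with $\nabla G_z(v)^T(x-v)\ge0$.

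By Lemma 2(a), $G_z(x^*)\le2w$. By the choice of $\theta$, $G_z(x)\le3w$. Lemma 3(a) now gives

$$
G_z(y_z)\le G_z(v)\le(\sqrt3+4)^2w\le36w.
$$

All models are bounded below by $f^*$. This proves the bounds on $u_k$, and shows that $z$ survives if the algorithm continues.

Every survivor satisfies $G_z(y_z)\le72w$, so (8) applies to it with $A=A_z$. For the center above, write $x^*=y_z+re$ with $\|e\|\le2$. Then $\sqrt{e^TA_ze}\le\sqrt2+25\le27$. The component of $e$ orthogonal to $V_z$ thus has norm at most $27/216=1/8$. The component in $V_z$ is within $1/8$ of a lattice point of norm at most $17/8$. So $x^*$ is within $r/4$ of a candidate, and within $r/2$ of $Z_{k+1}$. This completes the induction.

At termination, the companion $y'$ of $y$ satisfies $f(y')\le f^*+36w$ and $\|y-y'\|\le6\sqrt w$. Hence $\|h(y)\|\le6\beta\sqrt w$. By (4), the returned point is within $Cw$ of $y'$. It is therefore an $\varepsilon$-solution if $C_0$ is large enough. The iteration count follows from $w_k=16^{-k}w_0$. □

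**Theorem 2.** *Under the assumptions of Theorem 1, put $\Lambda=C_0\kappa^4M$ and $N=N_4(\Lambda,\varepsilon)$. Thus $\Lambda$ is polynomially bounded in $\beta$ and independent of $n$ and $m$. Algorithm 2.1 uses at most*

$$
|Z_0|+O\big(N\log(2\beta/\varepsilon)\big)
$$

*evaluations. It can be implemented so that all iterations after the first take total time $\mathrm{poly}(\nu)\,N$. The time of the first iteration is bounded independently of $\varepsilon$, and is at most $\mathrm{poly}(\nu)|Z_0|(|Z_0|+N)$.*

*Proof.* Fix an iteration $k$ that is not the last, and put $\Pi_k=\mathrm{Pack}(X_{\kappa w},r/\kappa)$. Taking $\delta=C_0w>\varepsilon$ in (2) shows that $\Pi_k\le N$.

*Number of centers.* By (8), every candidate $c$ of a survivor $z$ satisfies

$$
\sqrt{G_z(c)/w}\le216\cdot\tfrac{17}8+\big(\tfrac{41}8\big)^2<500. \tag{10}
$$

By (7) and (9), the companions of the points of $Z_{k+1}$ form an $r/8$-separated subset of $X_{\kappa w}$. Hence $|Z_{k+1}|\le\Pi_k$, which proves the bound on evaluations. Step 2 makes $O(n^2\log(2/\theta))$ cuts per center. So Steps 1–3 and the eigendecompositions cost $\mathrm{poly}(\nu)$ per center. It remains to pay for generating and thinning the candidates.

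*Local counts.* For a survivor $z$, let $W_z\supset V_z$ be the span of the eigenvectors of $A_z$ with eigenvalues at most $10^{10}$. Put

$$
\Delta_z=400^{\dim W_z}.
$$

We claim that $\Delta_z$ bounds the number of candidates of $z$, the size of $Z_{k+1}\cap B(z,20r)$ and, if $k\ge1$, the size of $Z_k\cap B(z,20r)$.

For $j\ge1$, the lattice cubes centered at the vectors $e$ of Step 4 lie in a ball of radius $9/4$. The unit ball of $\mathbb R^j$ has volume at most $(2\pi\mathrm e/j)^{j/2}$. So there are at most $(9\sqrt{2\pi\mathrm e})^j\le40^j$ candidates.

Let $c$ belong to one of the other two sets. Apply (10) at the iteration that produced $c$, and recall that $w_{k-1}=16w$. By (7), there is a feasible $\tilde c$ with $\|c-\tilde c\|\le r/\kappa$ and $f(\tilde c)\le f^*+2000^2w$. Lemma 2(a) yields

$$
G_z(\tilde c)\le(2000^2+2\cdot21^4)w\le2100^2w.
$$

Write $\tilde c=y_z+re$, where $\|e\|\le22$. By (8), $\sqrt{e^TA_ze}\le2725$, so $e$ is within $2725/10^5<1/32$ of $W_z$. Thus $c$ is within $r/16$ of $y_z+W_z$.

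Each of the two sets is $r/4$-separated. Its projection on $y_z+W_z$ is therefore injective, with $r/8$-separated image in a ball of radius $21r$. Comparing volumes bounds its size by $337^{\dim W_z}$. The claim follows.

*Implementation.* Call two points of $Z_k$, possibly equal, *neighbors* if their distance is at most $16r_k$. Store the neighbors of every center. If two candidates are within $8r=16r_{k+1}$ of each other, the centers that produced them are neighbors.

Consequently, to perform Step 5 and to build the next lists, it suffices to compare the candidates of $z$ with the accepted candidates of its neighbors. The latter lie in $B(z,20r)$. Lattice points are enumerated coordinate by coordinate, with no dead ends because every partial vector of norm at most $17/8$ can be completed by zeros. For $k\ge1$, the total cost is $O(n^2\sum_z\Delta_z^2)$, where the sum runs over the survivors.

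*Charging the cost.* We show that, for $k\ge1$,

$$
\sum_z\Delta_z^2\le\Pi_k. \tag{11}
$$

Scan the survivors in order of decreasing $\Delta_z$, selecting each one that is farther than $5r$ from all those already selected. Every survivor is then within $5r$ of a selected survivor whose value of $\Delta$ is at least as large. By the local counts, at most $\Delta_z$ survivors are within $5r$ of a selected $z$. Therefore

$$
\sum_z\Delta_z^2\le\sum_{z\ \mathrm{selected}}\Delta_z^3.
$$

For a selected $z$, consider the disc $\{y_z+re:\ e\in W_z,\ \|e\|\le1\}$. By volume comparison, a maximal $r/400^3$-separated subset of it has at least $\Delta_z^3$ points. The disc lies in $B(z,2r)$, so the discs of different selected survivors are more than $r$ apart.

By (8), $G_z\le(10^5+16)^2w\le\kappa w$ on the disc. By (7) and (9), the companions of all the chosen points lie in $X_{\kappa w}$. They are $r/\kappa$-separated, because $400^{-3}\ge3/\kappa$. This proves (11), and summing over $k\ge1$ gives the time bound.

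For $k=0$, the disc of a single survivor shows that $\Delta_z^2\le\Pi_0$. Building and reading the initial neighbor lists costs $O(n|Z_0|^2)$. Neither these quantities nor the cost of Step 2 at $k=0$ depend on $\varepsilon$. □

The first consequence concerns the cluster effect.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that the set $S$ of global minimizers is compact and that $f(x)-f^*\ge\gamma\,\mathrm{dist}(x,S)^q$ for feasible $x\in\Omega$, where $\gamma>0$ and $0<q<4$. There is $k_0$, depending only on $\beta,\gamma,q$, such that every iteration $k\ge k_0$ has*

$$
|Z_k|\le\mathrm{Pack}(S,r_k/3)
$$

*and takes time $\mathrm{poly}(\nu)\,\mathrm{Pack}(S,r_k/(2\kappa))$. In particular, if $S$ is finite, at most $|S|$ balls remain.*

*Proof.* The points of $X_{\kappa w_k}$ are within $(\kappa Mr_k^4/\gamma)^{1/q}$ of $S$. Since $r_k\le2^{-k}$, this is at most $r_k/(4\kappa)$ beyond an index that depends only on $\beta,\gamma,q$. Replace the companions counted in Theorem 2 by nearest points of $S$. □

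The second consequence covers inequalities, including bounds, that satisfy the linear independence constraint qualification (LICQ).

**Corollary 2.** *Let (1) have $C^4$ data and a nonempty compact feasible set, with LICQ at every global minimizer. Replace each inequality by $g_i(x)+v_i^2=0$, and apply Algorithm 2.1 with $\beta$, $r_0$ and $Z_0$ satisfying the assumptions of Theorem 1 for the new problem. Then $O(\varepsilon^{-(n-m)/4}+\log(2/\varepsilon))$ evaluations suffice. If strict complementarity also holds at every global minimizer, then $O(N_4(\Lambda',\varepsilon)\log(2/\varepsilon))$ evaluations suffice, with $N_4$ computed on the original feasible set. Here $\Lambda'$ and the implied constants depend on the problem.*

*Proof.* The new Jacobian has full row rank at a feasible $(x,v)$ exactly when LICQ holds at $x$. So valid parameters exist, with $Z_0$ a grid. For small $\delta$, the new set $X_\delta$ lies in a fixed compact part of a manifold of dimension $n-m$. Thus $\Pi_k=O(r_k^{-(n-m)})$, which gives the first bound.

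Now assume strict complementarity, and let $I$ be the active set at a global minimizer. Apply Lemma 1 to the system $(h,g_I)$ near that point. For nearby feasible $x$, the point $x'$ is feasible, and the multiplier estimates of $g_I$ are bounded below by a positive number. By (5), for some $\gamma>0$,

$$
f^*\le f(x')\le f(x)-\gamma\sum_{i\in I}v_i^2.
$$

On $X_{\kappa w}$, the slacks with $i\in I$ are therefore $O(r^2)$. The others are, up to sign, Lipschitz functions of $x$. For small $r$, finitely many such neighborhoods and sign patterns cover $X_{\kappa w}$. Within each, $r/\kappa$-separated points have $x$-components separated by a constant multiple of $r$. This gives the second bound. □

## 4 Subproblems with degenerate lower-level constraints

We now allow $p>0$ with no qualification on $g$. The regular constraints $h$ are absorbed by multipliers, while the constraints $g$ stay at the lower level. Near-optimal sets no longer resemble ellipsoids, so a different splitting rule is needed. Cutting them by boxes would add $2n$ constraints and make quadratic subproblems NP-hard. The rule below adds at most two constraints at a time.

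Let Assumption 1 hold with $s\in\{2,3\}$. In this section we use new constants $M,C_0\le C$, and put $w=Mr^s$ and $\eta=r/(80n^3)$. If $m>0$, we require

$$
2r_0\le b,\qquad 5120\,\beta^2n^3r_0\le1. \tag{12}
$$

Fix a trial value $t$ and an admissible center $z$. For $c\in\{f-t,g_1,\dots,g_p\}$, let $\hat c$ be the Taylor polynomial of degree $s-1$, at $z$, of $c+\lambda_c(z)^Th$. Let $S_z$ be the solution set of

$$
\|x-z\|\le r,\qquad\|h(z)+J(z)(x-z)\|\le\beta r^2,\qquad\hat c(x)\le w\ \text{ for all } c. \tag{13}
$$

A *weak solution* satisfies the same system with all right-hand sides doubled.

**Lemma 4.** *For a suitable $M\le C$, the following hold whenever $B(z,2r)\subset\Omega$. If $f^*\le t$ and $x^*\in B(z,r)$, then $x^*\in S_z$. For every weak solution $x$, the point $x'$ of Lemma 1 satisfies $\|x-x'\|\le\eta/4$ and $c(x')\le3w$ for all $c$. If $m=0$, one may take $x'=x$ and $M=2L$, where $L\in[1,\beta]$ bounds the derivatives of order $s$.*

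*Proof.* For $m=0$ this is Taylor's theorem. Let $m>0$. If $\|x-z\|\le2r$ and $\|h(x)\|\le4\beta r^2$, then (5) and the Lipschitz bound for $\lambda_c$ give

$$
|c(x')-c(x)-\lambda_c(z)^Th(x)|\le Cr^3.
$$

Hence $|c(x')-\hat c(x)|\le Mr^s$ for a suitable $M$. At $x=x^*$ we have $x'=x^*$, and the linearization of $h$ has norm at most $\beta r^2/2$. This proves the first assertion.

A weak solution has $\|h(x)\|\le4\beta r^2$, so $c(x')\le3w$. By (4) and (12), $\|x-x'\|\le16\beta^2r^2\le\eta/4$. □

A *query* consists of (13) and at most two constraints $\|(x-a)_I\|\le R$, where the subscript selects the coordinates in $I$, $a\in B(z,2r)$ and $\eta\le R\le r$. Its answer is either a weak solution of the enlarged system or a correct statement that this system has no solution.

Queries can be answered in time $\mathrm{poly}(\nu)$ if $s=2$, or if $s=3$ and $p$ is fixed. To see this, substitute $x=z+re$, square the norm constraints and scale all right-hand sides to 1. Round the coefficients to $\mathrm{poly}(\nu)$ bits, keeping $\|e\|^2$ exact, with error at most $1/4$ on $\|e\|\le2$. It now suffices to treat the system with right-hand sides $5/4$, to tolerance $1/4$.

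For $s=2$ this system is convex, and the ellipsoid method applies [12]. For $s=3$ we use Bienstock's theorem [5]: *given a fixed number of rational quadratic inequalities, at least one of them strictly convex, and $\tau\in(0,1)$, one can either prove them infeasible or find a point violating each by at most $\tau$, in time polynomial in the bit length and $\log(1/\tau)$.*

**Lemma 5.** *Suppose that every $\eta$-separated set of weak solutions of (13) has at most $N$ points. Then $O(n^4+nN^2)$ queries and $\mathrm{poly}(n,N)$ further operations produce at most $N$ weak solutions such that every point of $S_z$ is within $r/4$ of one of them. The procedure does not need to know $N$.*

*Proof.* For a set $I$ of coordinates, put $R_I=4\eta\,5^{\lceil\log_2|I|\rceil}$. We construct a list $Y_I$ of weak solutions whose projections on $I$ are $\eta$-separated and approximate every point of the projection of $S_z$ within $R_I$. Separation implies $|Y_I|\le N$.

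For $I=\{i\}$, query $|x_i-z_i-j\eta|\le\eta$ for every integer $j$ with $|j|\le80n^3$. The answers approximate the projection of $S_z$ within $3\eta$. Keep a maximal subset with $\eta$-separated projections. The error becomes at most $4\eta=R_I$.

For $|I|\ge2$, split $I$ into $I_1,I_2$ of sizes at most $\lceil|I|/2\rceil$, so that $R_{I_1},R_{I_2}\le R_I/5$. For each pair $(a^1,a^2)\in Y_{I_1}\times Y_{I_2}$, query

$$
\|(x-a^1)_{I_1}\|\le R_I/5,\qquad\|(x-a^2)_{I_2}\|\le R_I/5.
$$

Every $x\in S_z$ satisfies one of these systems. The answer $y$ to that query has $\|(x-y)_I\|\le3\sqrt2R_I/5$. Thinning as before adds at most $\eta\le R_I/20$, so the total error is less than $R_I$.

The recursion has $n$ leaves and $n-1$ merges. At its root, $R_I\le20n^3\eta=r/4$. □

**Algorithm 4.1** (test of the value $t$)

For $k=0,1,\dots$, set $r=2^{-k}r_0$ and perform the following steps.

**Step 1.** Discard the centers of $Z_k$ that are not admissible. If none remains, report "$t<f^*$".

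**Step 2.** If $C_0w\le\varepsilon$, query (13) once for each center and stop. If some query gives a weak solution $x$, return $x-J^+(x)h(x)$. Otherwise report "$t<f^*$".

**Step 3.** Apply Lemma 5 to each center. Let $Z_{k+1}$ be a maximal $r/4$-separated subset of the points obtained.

**Theorem 3.** *Let Assumption 1 hold, either with $s=3$ and $p$ fixed, or with $s=2$ and $p$ arbitrary. If $m>0$, assume (12). For some $\Lambda\le Cn^{3s}$, an $\varepsilon$-solution of (1) can be computed in time polynomial in $\nu$, $|Z_0|$ and $N_s(\Lambda,\varepsilon)$. If $m=0$, then $r_0$ is arbitrary and $\Lambda=O(n^{3s}L)$, with $L$ as in Lemma 4.*

*Proof.* Centers move by at most $2r$ per iteration, so all weak solutions $x$ and their points $x'$ lie in $\Omega$. If $f^*\le t$, Lemmas 4 and 5 show by induction that $x^*$ stays within distance $r$ of an admissible center. Hence the report "$t<f^*$" is always correct.

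When $m>0$, a returned point is within $Cr^4$ of $x'$, by (4). For a suitable $C_0$, it therefore satisfies $f\le t+\varepsilon/2$, $\|h\|\le\varepsilon$ and $g_i\le\varepsilon$. When $m=0$, the same holds with $C_0=6$.

Suppose that $t\le f^*+\varepsilon/2$. Step 3 is reached only when $C_0w>\varepsilon$. By Lemma 4, the map $x\mapsto x'$ then sends $\eta$-separated weak solutions to $\eta/2$-separated points of $X_\delta$, where $\delta=(3+C_0)w\ge\varepsilon$. Put

$$
\Lambda=(3+C_0)M(160n^3)^s,
$$

so that $(\delta/\Lambda)^{1/s}=\eta/2$. Lemma 5 applies with $N=N_s(\Lambda,\varepsilon)$, and $|Z_{k+1}|\le N$. Thus all such tests finish within a common time $T^*$ that is polynomial in $\nu$, $|Z_0|$ and $N$.

Larger values of $t$ may be expensive, so we interrupt each test after a time budget $T$. Perform bisection on a grid of spacing at most $\varepsilon/2$ in $[-F-1,F]$. Raise the lower endpoint when a test reports "$t<f^*$", and lower the upper endpoint in every other case. The lower endpoint always stays below $f^*$, so the final upper endpoint $\bar t$ satisfies $\bar t<f^*+\varepsilon/2$.

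The test at $\bar t$, with budget $T$, does not report "$t<f^*$". If it returns a point, that point is an $\varepsilon$-solution. If it is interrupted, double $T$ and repeat the bisection. This cannot happen once $T\ge T^*$. Starting with $T=1$, the total time is $\mathrm{poly}(\nu)T^*$. □

## 5 Lower bounds

For real $s>0$, let $\mathcal F(s,\Lambda)$ be the class of functions whose Taylor polynomials of degree $\lceil s\rceil-1$ have remainder at most $\Lambda\|x-z\|^s$, for all centers $z$ and points $x$.

A finite set $E$ is an *$(s,\Lambda,\varepsilon)$-certificate* if it has the following property. Whenever functions of $\mathcal F(s,\Lambda)$ that vanish near $E$ are added to $f,g_1,\dots,g_p$, the new problem has no feasible point in $\Omega$ with objective value below $f^*-\varepsilon$.

Suppose that a deterministic method learns $f$ and $g$ through evaluations and proves the bound $f^*-\varepsilon$ on $\Omega$. If it is correct under all these perturbations, its evaluation points form a certificate. This remains true if it knows $h$ completely and evaluates derivatives of every order.

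**Theorem 4.** *There is $c_s$, depending only on $s$, such that every $(s,c_s\Lambda,\varepsilon)$-certificate has at least $N_s(\Lambda,\varepsilon)$ points.*

*Proof.* Let $\psi(x)=\chi(\|x\|^2)$, where $\chi$ is smooth, $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. The derivatives of $\psi$ along unit directions have bounds independent of $n$. So $\psi\in\mathcal F(s,c)$ with $c$ depending only on $s$. Put $c_s=3\cdot2^sc$.

Let $\delta\ge\varepsilon$ and $t=(\delta/\Lambda)^{1/s}$, and take a $t$-separated subset of $X_\delta$. The balls $B(\bar x,t/2)$ around its points are disjoint. Suppose that a certificate misses one of them. Subtract $3\delta\,\psi(2(x-\bar x)/t)$, which belongs to $\mathcal F(s,c_s\Lambda)$, from $f$ and from each $g_i$. Then $\bar x$ is feasible and has value at most $f^*-2\delta<f^*-\varepsilon$, a contradiction. □

So $N_s(\Lambda,\varepsilon)$ may be replaced in Theorems 2 and 3 by the size of the smallest $(s,c_s\Lambda,\varepsilon)$-certificate. No such statement holds for a higher order.

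**Theorem 5.** *Consider one of the cases $s=4$ with $p=0$, $s=3$ with $p=1$, or $s=2$ with $p$ arbitrary. Fix $s'>s$ and a positive polynomial $\Lambda(n)$. Unless P = NP, no Turing machine finds $\varepsilon$-solutions in time polynomial in the input length, $\nu$ and the size of the smallest $(s',\Lambda(n),\varepsilon)$-certificate. This holds already for rational polynomial data of degree at most $s$, with $m=0$, $|Z_0|=1$, $\beta$ an absolute constant and $r_0$ satisfying (3).*

*Proof.* Let $\tau>0$ be small. In each case we give a problem with $f^*=\tau^sv$, where $v$ is independent of $\tau$. Approximating $v$ within a number $\theta\le1$ of polynomial bit length will be NP-hard. Recall that Partition asks whether a nonzero integer vector $a$ is orthogonal to some vector in $\{-1,1\}^n$.

For $s=2$, minimize $(a^Tx)^2/\|a\|^2$ subject to $\pm(x_i^2-\tau^2)\le0$ for all $i$. Then $v=0$ if a partition exists, and $v\ge1/\|a\|^2$ otherwise.

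For $s=3$, we follow Nesterov [16]. Given a graph with clique number $\omega$, minimize the sum of $y_{ij}x_ix_j$ over its edges, subject to $\|x\|^2+\|y\|^2\le\tau^2$. The Motzkin–Straus theorem [15] states that the maximum of the sum of $q_iq_j$ over the edges, for $q$ in the unit simplex, is $(1-1/\omega)/2$. Minimizing first over the direction of $y$, and then over $x$, gives $v=-\sqrt{2(1-1/\omega)/27}$.

For $s=4$, minimize $\sum_i(x_i^2-\tau^2)^2+\tau^2(a^Tx)^2/\|a\|^2$. If a partition exists, $v=0$. Conversely, take $\tau=1$, suppose that $f(x)<1/(4\|a\|^2)$, and let $\xi\in\{-1,1\}^n$ be nearest to $x$. Then $\|x-\xi\|<1/(2\|a\|)$ and $|a^Tx|<1/2$, so the integer $a^T\xi$ is zero. For every $\tau$, comparison with $f(0)$ shows that minimizers satisfy $\|x\|^2\le2n\tau^2$.

In all three cases, let $n$ be the total number of variables, $Z_0=\{0\}$ and $r_0=2n\tau$. For small $\tau$, Assumption 1 holds with absolute constants, and so does (3). A direct estimate shows that relaxing the constraints by $\delta\le\tau^2$ lowers the optimal value by at most $4n\delta$. Hence, for $\varepsilon=\theta\tau^s/(4n)$, the value of an $\varepsilon$-solution determines $v$ within $\theta$.

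Since $s'>s$, we can choose $\tau$ of polynomial bit length so that also

$$
\Lambda(n)(7r_0)^{s'}\le\varepsilon/(5n).
$$

A function of $\mathcal F(s',\Lambda(n))$ that vanishes near $0$ is then at most $\varepsilon/(5n)$ in absolute value on $\Omega$. Such perturbations lower the optimal value on $\Omega$ by at most $(4n+1)\varepsilon/(5n)\le\varepsilon$. So $\{0\}$ is a certificate, and the machine would solve an NP-hard problem in polynomial time. □

## 6 Final remarks

The lower-level sets of [6] are required only to retain one global minimizer. We used this freedom to make them follow the near-optimal set. Apart from the initial cover and polynomial factors, the running time is then governed by a packing number that also bounds the size of certificates from below. The highest order for which this is possible is four, three or two, according to the number of unqualified constraints.

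The results have limitations. The comparison is with certificates for an enlarged derivative bound, and this enlargement can increase $N_s$ by a factor exponential in the local dimension of the near-optimal set. The initial cover may be expensive, as one must expect, since the constraints $x_i^2=1$ are regular. The constants were chosen for short proofs and are too large for direct use. No numerical experiments were performed.

It remains open whether Theorem 3 holds with $\Lambda$ independent of $n$ and with time linear in $N_s$, as Theorem 2 does.
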